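\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ood}{\mathrm{ood}}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\Vn}{V_{\mathrm{norm}}}
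\newcommand{\Vw}{V_{\mathrm{wid}}}

\title{How Far Over-parameterization Helps Out of Distribution:\\ Exact Risk and Worst-Case Shifts for ReLU Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide models and ensembles often do better under distribution shift. Hao, Lin, Zou and Zhang (2024) studied this effect for minimum-norm ReLU random feature regression under benign overfitting conditions. They gave bounds on the out-of-distribution (OOD) risk, derived from a first-order expansion in the shift.

We analyze the same estimator without this expansion. With $n$ samples, any width $m\ge(1+c)n$ and $K$ averaged models, we find the variance up to a factor $1+o(1)$ under \emph{every} test distribution with a finite second moment. The formula extends to the whole risk for learnable targets. It contains a term, caused by extrapolation in the norm of the input, that neither width nor ensembling reduces. As a result, widths beyond order $n^2$ bring no first-order gain against any fixed shift.

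We also determine the order of the variance when the worst shift in the class of Hao et al.\ is chosen after the inputs and features are drawn. In dimension $p$, the gain then takes place between $Km\asymp p$ and $Km\asymp np$. On their power-law example, our bound exceeds their lower bound by a factor of order at least $n^3$, and it is tight. In particular, their constant upper bound does not hold for the estimator itself.
\end{abstract}

\section{Introduction}

A trained model is often used on inputs that are distributed differently from its training data. In practice, larger networks and ensembles tend to suffer less from such shifts. It is natural to ask how large this benefit is, and at what model size it stops.

\citet{hao2024} proposed a tractable setting for the question. The inputs $x\in\rR^p$ have a covariance $\Sigma$ with a long tail of small eigenvalues, and the labels have noise variance $\sigma^2$. The predictor interpolates $n$ samples with $m$ random ReLU features. At test time $x$ becomes $x+\delta$, where $\delta$ is independent of $x$ and has a covariance limited by a parameter $\tau$. For $m\ge p\ge n^4$, their Theorems 1 and 3 assert that the worst-case OOD risk is of order
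\begin{equation}\label{eq:old}
\sigma^2\tau\,(p/m+1),
\end{equation}
apart from a bias term. The proofs replace the predictor at $x+\delta$ by its first-order Taylor expansion at $x$. However, the admissible ratio $\E\|\delta\|^2/\E\|x\|^2$ is not small. It is measured by a number $\gamma$, defined in \eqref{eq:gamma}, which can be of order $p/n$.

We work with the predictor itself and prove the following.
\begin{itemize}
\item \textbf{Exact risk for every fixed test distribution.} Theorem~\ref{thm:var} gives the variance of a $K$-model ensemble, with exact constants and a rate for the relative error. The test distribution needs only a second moment, and its scale may grow arbitrarily fast. The conditions $m\ge p\ge n^4$ are replaced by $m\ge(1+c_*)n$. Theorem~\ref{thm:risk} adds the bias for nonlinear targets.
\item \textbf{Matching bounds for the worst shift.} For the supremum as defined by \citet{hao2024}, Theorem~\ref{thm:worst} shows that the variance is of order
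\[
\sigma^2\gamma\Big(\min\Big\{1,\frac{p}{Km}\Big\}+\frac1n\Big),
\]
up to a vanishing additive term.
\end{itemize}

These results change the earlier picture in two ways.
\begin{itemize}
\item The order \eqref{eq:old} is incorrect in general. For $\lambda_j(\Sigma)=j^{-5/6}$ and $p=n^5$, a fixed admissible Gaussian shift already produces a risk of order at least $\sigma^2n^3$ at every width $m\ge p$.
\item Over-parameterization does help, but over a limited range. The range ends by $m\asymp n^2$ for fixed shifts, and at $Km\asymp np$ for shifts adapted to the model.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:pf} outlines the arguments, and Section~\ref{sec:con} concludes. Full proofs are in the appendices.

\section{Related work}\label{sec:rel}

\subsection{Learning Theory}

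\paragraph{Benign overfitting and random features.}
Our conditions on $\Sigma$ use the effective ranks of \citet{bartlett2020}. The nonlinear part of a kernel is known to act as a ridge in high dimension \citep{elkaroui2010,liang2020}. \citet{defilippis2024} obtain dimension-free equivalents for the in-distribution (ID) error of random feature regression, under concentration assumptions on the eigenfunctions. \citet{wang2023} compare random features with their kernel limit on nearly orthogonal data. Their test points have unit norm, and their error is additive, of order $\sqrt{n/m}$ up to logarithms. In our setting we compute the finite-width variance itself, which is of order $n/m$ at such points.

\paragraph{Model ensemble.}
For Gaussian features, \citet{jacot2020} relate the variance over the features to the posterior variance of a Gaussian process. \citet{dern2025} stress that this relation need not hold for other features, and \citet{kim2026} shows that the mean kernel does not determine finite-width corrections in general. Lemma~\ref{lem:loo} proves an asymptotic, noise-averaged version of the relation for ReLU features in our regime, at every fixed test point.

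\subsection{Generalization Under Non-IID Distributions}

\paragraph{Natural distributional shifts.}
Apart from \citet{hao2024}, the closest work is \citet{tripuraneni2021}; see also \citet{lee2023}. It gives exact random feature asymptotics under covariate shift when $n\asymp p\asymp m$, for Gaussian training and test inputs with bounded covariances and a random linear target. That regime is different from ours, in which $p\gg n$. The norm term that we isolate would be $O(1/n)$ there, and so would vanish in the limit. \citet{canatar2021} treat kernel regression under shift by the replica method. \citet{mallinar2024} and \citet{tang2024} bound the OOD risk of benignly overfitting linear models.

\paragraph{Shifts adapted to the model.}
\citet{damour2020} construct a mean shift that harms one particular draw of random features. Our lower bound uses a perturbation resembling the single gradient step of \citet{bubeck2021}. The new difficulty is that it must be spread over order $p$ directions to satisfy the covariance constraint. The threshold of $np$ parameters also appears in the law of robustness \citep{bubecksellke2021}, which concerns Lipschitz constants. We know of no earlier matching bounds for the supremum studied here.

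\section{Preliminary and Settings}\label{sec:pre}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product. For a random scalar, vector or matrix, $\|Y\|_{L^k}=(\E\|Y\|^k)^{1/k}$. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. The parameters $\sigma_x,c_*,b,\tau,K$ below are fixed, and everything else may vary with $n$. Positive constants $c,C$ depend only on $\sigma_x,c_*,b,\tau$ and on the order of the moment involved. Constants in $O_p(\cdot)$ may also depend on $K$.

\subsection{Data Settings}
The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with
\[
y_i=g(x_i)+\epsilon_i,\qquad \E[\epsilon_i\mid x_i]=0,\qquad \E[\epsilon_i^2\mid x_i]=\sigma^2>0 .
\]
The covariance is $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$, normalized so that $1=\lambda_1\ge\dots\ge\lambda_p>0$. The coordinates of $\Sigma^{-1/2}x_i$ are independent and $\sigma_x$-subgaussian, with mean zero and variance one. Let $X$ have rows $x_i^\top$. The two effective ranks are
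\[
T=\tr\Sigma,\qquad R=T^2/\tr\Sigma^2,\qquad\text{and they satisfy }T\le R\le p .
\]

\subsection{Distributional Shift}
A \emph{fixed test distribution} is any deterministic law $Q=Q_n$ on $\rR^p$ for which $\Sigma_Q=\E_{z\sim Q}zz^\top$ is finite.

For worst-case statements we use the class of \citet[Assumptions 1 and 2]{hao2024}. Put
\[
\cC_1=\{j:\lambda_j>T/(bn)\},\qquad \cC_2=\{j:\lambda_j\le T/(bn)\},\qquad \lambda_\star=\max_{j\in\cC_2}\lambda_j ,
\]
and let $\Pi$ project onto the coordinates in $\cC_2$. The class $\Xi$ consists of the centered laws $\Delta$ with a covariance $\Sigma_\delta=\diag(\alpha_j)$ such that
\[
\sum_{j\in\cC_1}\alpha_j/\lambda_j\le\tau,\qquad \alpha_j\le\tau\lambda_\star\quad(j\in\cC_2).
\]
Their further condition $\|\Sigma_\delta\|\le\tau$ then holds automatically. Let $Q_\Delta$ be the law of $x+\delta$, with $\delta\sim\Delta$ independent of $x$. We measure the size of the class by
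\begin{equation}\label{eq:gamma}
\gamma=\tau p\lambda_\star/T .
\end{equation}

\subsection{Model and Performance Measurement}
Let $W\in\rR^{p\times m}$ have i.i.d.\ $\mathcal N(0,1/p)$ entries, independent of the data, and let $\phi(t)=\max\{t,0\}$. The predictor is $\hat f_W(z)=m^{-1/2}\phi(z^\top W)\hat\theta$, where $\hat\theta$ is the least squares solution of minimum norm. The excess risk of a predictor $\hat f$, conditional on the training inputs and the features, is
\[
\mathcal L_Q=\E_{z\sim Q,\epsilon}[\hat f(z)-g(z)]^2
=\underbrace{\E_z[\E_\epsilon\hat f(z)-g(z)]^2}_{\mathcal B_Q}+\underbrace{\E_z\Var_\epsilon\hat f(z)}_{\cV_Q}.
\]
We compare with $g$ directly, so we do not assume that the model approximates $g$ uniformly. The worst-case variance is
\[
\cV_\ood=\sup_{\Delta\in\Xi}\cV_{Q_\Delta}.
\]
This supremum is taken after $X$ and the features are drawn. When $g=0$, it equals the OOD risk $\mathcal L_\ood$ of \citet{hao2024}. For every $g$, it is a lower bound on $\sup_\Delta\mathcal L_{Q_\Delta}$.

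\subsection{Model Ensemble}
From now on $\hat f=K^{-1}\sum_{r\le K}\hat f_{W_r}$, where $W_1,\dots,W_K$ are independent and all members use the same data. The case $K=1$ is a single model.

\section{Main Results}\label{sec:main}

\begin{assumption}[Effective ranks]\label{as:rank}
$R/n\to\infty$ and $T/n^{2/3}\to\infty$. Equivalently,
\[
\rho_n:=\frac nR+\frac{n^2}{T^3}+\frac1n\longrightarrow0 .
\]
\end{assumption}

\begin{assumption}[Over-parameterization]\label{as:width}
$m\ge(1+c_*)n$ for a constant $c_*>0$.
\end{assumption}

Both follow from the assumptions of \citet{hao2024}, which include $R\gg n^{1+\xi}$ for some $\xi>0$, $T\gg n^{3/4}$ and $m\ge p\ge n^4$. We will use their two examples. The calculations are in Appendix~\ref{app:ex}.

\begin{example}\label{ex1}
Let $p=n^5$, $\lambda_1=1$ and $\lambda_j\asymp n^{-21/5}$ for $j\ge2$. Then $\rho_n\asymp n^{-2/5}$ and $\gamma\asymp\tau$.
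\end{example}

\begin{example}\label{ex2}
Let $p=n^5$ and $\lambda_j=j^{-5/6}$. Then $\rho_n\asymp n^{-1/2}$ and $\gamma\sim\tau n^4/b$.
\end{example}

Set $\kappa=2-2/\pi$ and $P=n\Sigma(n\Sigma+\kappa TI)^{-1}$, and define
\[
\Vl=\frac{\tr\{\Sigma_QP(I-P)\}}{\kappa T},\qquad
\Vn=\frac{\tr\Sigma_Q}{nT},\qquad
\Vw=\frac{n}{m-n}\cdot\frac{\tr\{\Sigma_Q(I-P/\kappa)\}}{T}.
\]
Our first theorem, proved in Appendix~\ref{app:var}, says that these three terms make up the variance.

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{as:rank} and~\ref{as:width}, for every sequence of fixed test distributions,
\[
\cV_Q=\big(1+O_p(\sqrt{\rho_n})\big)\,\sigma^2V_K(Q),\qquad V_K(Q):=\Vl+\Vn+\frac{\Vw}{K}.
\]
\end{theorem}

The term $\Vn$ has a simple origin. The network has no bias units, and all training inputs have norm close to $\sqrt T$. It therefore fits the average $\bar\epsilon$ of the noise with the function $\bar\epsilon\,\|z\|/\sqrt T$, which grows with the norm of the test point. A first-order expansion in $\delta$ misses this growth.

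To describe the bias, let $\cH$ be the reproducing kernel Hilbert space of the kernel $(4/T)\,\E[\phi(w^\top z)\phi(w^\top z')]$, where $w\sim\mathcal N(0,I_p)$. With $L^k$ norms taken under the training law, put
\[
g_n=\arg\min_{f\in\cH}\Big\{\|g-f\|_{L^2}^2+\frac\kappa n\|f\|_\cH^2\Big\},\qquad
\cE=\inf_{f\in\cH}\Big\{\|g-f\|_{L^4}^2+\frac1n\|f\|_\cH^2\Big\}.
\]
Neither depends on $m$ or $K$. The next result is proved in Appendix~\ref{app:risk}.

\begin{theorem}\label{thm:risk}
In the setting of Theorem~\ref{thm:var}, let $g\in L^4$ with $B(Q):=\E_Q(g-g_n)^2<\infty$. Put $\omega_n=1+n^2\rho_n/R+n^2/(mT)$. Then
\[
\E_{z\sim Q}\big[\E_\epsilon\hat f(z)-g_n(z)\big]^2=O_p\big(\omega_n\,\cE\,V_K(Q)\big).
\]
In particular, if $\omega_n\cE=o(\sigma^2)$, then
\[
\mathcal L_Q=(1+o_p(1))\big\{B(Q)+\sigma^2V_K(Q)\big\}.
\]
\end{theorem}

In both examples, $\omega_n=O(1)$ once $m\ge n^{6/5}$, so the condition reduces to $\cE=o(\sigma^2)$. For fixed $\sigma$, it covers every target within $o(1)$ in $L^4$ of a function $\beta^\top x$ with $\|\beta\|=O(1)$. Indeed, that function has squared $\cH$-norm at most $T\|\beta\|^2=o(n)$.

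\begin{corollary}\label{cor:fixed}
Under Assumptions~\ref{as:rank} and~\ref{as:width}, the following hold.
\begin{enumerate}
\item[(i)] If $Q$ is the training law, then
\[
V_K(Q)\sim\frac{1+\tr P^2}{n}+\frac{n}{K(m-n)} .
\]
This tends to zero if and only if $m/n\to\infty$.
\item[(ii)] If $\gamma\to\infty$, then
\[
\sup_{\Delta\in\Xi}V_K(Q_\Delta)\sim\frac{\tr P^2}{n}+\gamma\Big(\frac{n}{\kappa^2p}+\frac1n+\frac{n}{K(m-n)}\Big),
\]
and $\Delta=\mathcal N(0,\tau\lambda_\star\Pi)$ attains this asymptotically.
\item[(iii)] For a fixed $Q$ with $\Sigma_Q\neq0$, let $\mathcal R_K$ be the fraction by which the variance of the ensemble is below the average variance of its members. Then
\[
\mathcal R_K=\Big(1-\frac1K\Big)\frac{\Vw}{\Vl+\Vn+\Vw}+o_p(1)\le\frac{n^2}{m-n}+o_p(1).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In Example~\ref{ex2}, part (ii) reads $(\tau n^3/b)\{1+n^2/(K(m-n))\}$. Ensembling divides the variance by $K$ when $m\ll n^2$, and has no first-order effect when $m\gg n^2$. So the threshold $n^2$ in part (iii) is attained. For a fixed budget $Km$, the factor $n/(Km-Kn)$ is smallest for a single wide model.
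\end{remark}

A shift chosen with knowledge of the features can do more damage, and width then keeps helping for longer. The proof of the following theorem is in Appendix~\ref{app:worst}.

\begin{theorem}\label{thm:worst}
Suppose that Assumptions~\ref{as:rank} and~\ref{as:width} hold, that $p\ge n^3$ and that $\ln m\le n$. Put
\[
V^\star=\gamma\Big(\min\Big\{1,\frac p{Km}\Big\}+\frac1n\Big).
\]
For each $\eta>0$, with probability at least $1-\eta-o(1)$,
\[
c\,\sigma^2V^\star\le\cV_\ood\le C_\eta\,\sigma^2\Big(V^\star+\frac nR\Big).
\]
The lower bound holds whp. Neither constant depends on $K$.
\end{theorem}

\begin{remark}
The hypotheses cover the whole regime of \citet{hao2024}. Their proof takes $\alpha_j=\tau T/n$ on $\cC_2$, which corresponds to $\lambda_\star\asymp T/n$. In that case, for $m\ge p$ and $K=1$, Theorem~\ref{thm:worst} gives the order
\[
\sigma^2\tau\Big(\frac pn\cdot\frac pm+\frac p{n^2}\Big).
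\]
The two terms of \eqref{eq:old} are multiplied by $p/n$ and $p/n^2$. Example~\ref{ex2} with $g=0$ meets all their assumptions, so it is a counterexample to the risk upper bound in their Theorem 3. In Example~\ref{ex1} the term $p/m$ is of the correct order, but $\cV_\ood=o_p(\sigma^2)$ when $m\gg p$. Hence the constant term in their lower bound needs a further condition, such as $\lambda_\star\asymp T/n$.
\end{remark}

\section{Overview of Proof Technique}\label{sec:pf}

By homogeneity, the predictor is unchanged if we use weights $w\sim\mathcal N(0,I_p)$, the activation $\psi(t)=t+|t|$, and the inputs $u_i=x_i/\sqrt T$ and $v=z/\sqrt T$. We do so from now on, and view $g$ and $g_n$ as functions of the rescaled input. Let $U$ have rows $u_i^\top$, and put
\[
S=\Sigma/T,\qquad\Gamma=UU^\top,\qquad s=(\|u_i\|)_{i\le n},\qquad\nu=2/\pi,\qquad\Lambda=1+n/T .
\]
The arithmetic--geometric mean inequality gives $1/T\le\rho_n$. Thus $\Lambda/n\le2\rho_n$, and also $\Lambda=o(n^{1/3})$.

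The kernel of $\cH$ is $\kk(u,v)=\E\psi(w^\top u)\psi(w^\top v)$. It splits as
\[
\kk(u,v)=\nu\|u\|\|v\|+\kk_1(u,v),\qquad \kk_1(u,v)=u^\top v+h(u,v),\qquad h(u,v)=\Cov(|w^\top u|,|w^\top v|).
\]
Note that $\kk_1(v,v)=\kappa\|v\|^2$. Let $H$ and $H_1$ be the Gram matrices of $\kk$ and $\kk_1$, so that $H=\nu ss^\top+H_1$. Let $\kk_v=(\kk(u_i,v))_{i\le n}$, and define $\kk_{1,v}$ and $h_v$ likewise. The kernel interpolator has weights $a_\infty=H^{-1}\kk_v$. Define
\[
\xi(w)=H^{-1/2}\psi(Uw),\qquad r_v(w)=\psi(w^\top v)-a_\infty^\top\psi(Uw),\qquad \varsigma^2(v)=\E_wr_v^2=\kk(v,v)-\kk_v^\top a_\infty .
\]
Then $\E_w\xi\xi^\top=I$ and $\E_w\xi r_v=0$. For one model with weights $w_1,\dots,w_m$, put $\xi_j=\xi(w_j)$ and $G=\sum_j\xi_j\xi_j^\top$. If $G$ is invertible, the prediction is $y^\top a_W(v)$, where
\begin{equation}\label{eq:exact}
a_W(v)=H^{-1/2}G^{-1}\sum_j\xi_j\psi(w_j^\top v)=a_\infty+H^{-1/2}\tilde d,\qquad \tilde d=G^{-1}\sum_j\xi_jr_v(w_j).
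\end{equation}
With $\bar a=K^{-1}\sum_ra_{W_r}$ we have $\cV_Q=\sigma^2\E_v\|\bar a(v)\|^2$. Finally, put
\[
q=(nS+\kappa I)^{-1}v,\quad \ell=nq^\top Sq,\quad a^0=Uq+\frac{\|v\|}n\one,\quad D_0=\ell+\frac{\|v\|^2}n,\quad D_1=\frac nm\|v\|^2 .
\]
Then $\E_vD_0=\Vl+\Vn$. Since $P\preceq I$ and $\kappa>1$, we also have $\E_vD_1\le C\Vw$.

For a deterministic $D(v)\ge0$, we write $Y=O_Q(D)$ when $\E_v|Y(v)|=O_p(\E_vD(v))$. By Fubini's theorem and Markov's inequality, this holds if $\E|Y(v)|\le CD(v)$ for every $v$. By Cauchy--Schwarz, $Y_1^2=O_Q(\rho_nD)$ and $Y_2^2=O_Q(D)$ imply $Y_1Y_2=O_Q(\sqrt{\rho_n}D)$.

\subsection{Technical Lemmas}
The lemmas below hold under Assumptions~\ref{as:rank} and~\ref{as:width}, for large $n$. They are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:data}
The event $\Omega$ on which
\[
H\succeq H_1\succeq I/3,\qquad cI\preceq\Gamma\preceq C\Lambda I,\qquad\|\Gamma\circ\Gamma\|\le2
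\]
holds whp. Moreover, $\|H^{-1}-I/\kappa\|_*=O_p(n\sqrt{\rho_n})$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Whp $\|\nu H^{-1}s\|\le2/\sqrt n$. With $t=\|v\|-s^\top a_\infty$,
\begin{gather*}
\|a_\infty-a^0\|^2=O_Q(\rho_nD_0),\qquad \|a_\infty\|^2=D_0+O_Q(\sqrt{\rho_n}D_0),\qquad t^2=O_Q(D_0/n),\\
\varsigma^2(v)=\kappa\|v\|^2-v^\top Pv+O_Q(\sqrt{\rho_n}\|v\|^2).
\end{gather*}
\end{lemma}

In the next three lemmas, $X\in\Omega$ is fixed and only the features are random.

\begin{lemma}\label{lem:mom}
For each fixed $k\ge2$, all $y\in\rR^n$, all $v\in\rR^p$ and all symmetric $A$,
\[
\|y^\top\xi\|_{L^k}\le C\|y\|,\qquad\|r_v\|_{L^k}\le C\|v\|,\qquad\Var(\xi^\top A\xi)\le C\Lambda\|A\|_F^2 .
\]
The map $w\mapsto\xi(w)$ is $C\sqrt\Lambda$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:edge}
For $N\in\{m-1,m\}$, we have $\sum_{j\le N}\xi_j\xi_j^\top\succeq cmI$ with probability at least $1-e^{-cm}$.
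\end{lemma}

\begin{lemma}\label{lem:loo}
Let $d=(G+I)^{-1}\sum_j\xi_jr_v(w_j)$. If $G\succeq cmI$, then $\|\tilde d-d\|\le C\|d\|/m$. For every $v$,
\[
\E\Big|\|d\|^2-\frac{n\,\varsigma^2(v)}{m-n}\Big|\le C\sqrt{\frac\Lambda n}\,D_1,\qquad
\Cov(d)\preceq\frac{CD_1}{n}I,\qquad\|\E d\|^2\le\frac{C\Lambda D_1}{m}.
\]
\end{lemma}

\subsection{Proof Sketch for Theorems~\ref{thm:var} and~\ref{thm:risk}}

\paragraph{Step 1: The kernel weights.}
We guess the solution $a^0$ of the kernel system and bound its residual. The errors are controlled relative to $D_0(v)$ at each $v$, which is why no regularity of $Q$ is needed. The two parts of $a^0$ give $\Vl$ and $\Vn$.

\paragraph{Step 2: The finite width.}
In \eqref{eq:exact}, $\tilde d$ is the error of a least squares fit in which the $m$ neurons are the observations and the $n$ training points index the covariates. The residual $r_v$ is uncorrelated with $\xi$, but not independent of it. Leaving out one neuron at a time yields the factor $n/(m-n)$, and hence $\Vw$.

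\paragraph{Step 3: The bias.}
The optimality condition for $g_n$ suggests a solution of the kernel system with right side $g(U)$. Using it together with $a^0$ leaves centered sums and a product of two small residuals.

\subsection{Proof Sketch for Theorem~\ref{thm:worst}}

\paragraph{Step 1: Upper bound.}
A Gaussian comparison bounds the averaged error $\tilde d$ uniformly over the unit ball, by $C\sqrt{p/(Km)}$ when $Km>p$.

\paragraph{Step 2: Lower bound.}
The output weights are independent of the components of the neurons in $\ker U$. We choose two orthogonal subspaces of $\ker U$. For each basis vector of the first, we build a perturbation in the second that tends to change every $|w_j^\top v|$ in the direction of its output weight. These perturbations form a matrix of bounded norm, so they can be combined into an admissible shift.

\section{Conclusion}\label{sec:con}
Width and ensembling reduce exactly one of the three components of the OOD variance of ReLU random features. Extrapolation in the norm sets a floor, which is reached by width $n^2$ for fixed shifts and at $np$ features for adapted ones. Some questions remain. Our statements hold in probability, without exponential tails. The formula for the whole risk needs $\omega_n\cE=o(\sigma^2)$. For adapted shifts we have determined the order of the variance, but neither its constant nor the worst-case bias.

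\appendix

\section{Details on Examples~\ref{ex1} and~\ref{ex2}}\label{app:ex}
In both examples $\tr\Sigma^2\asymp1$, so $R\asymp T^2$.

In Example~\ref{ex1}, $T\asymp n^{4/5}$ and $\cC_2=\{2,\dots,p\}$, so $p\lambda_\star\asymp T$. Also $\rho_n\asymp n^{-3/5}+n^{-2/5}$ and $n^2\rho_n/R\asymp1$.

In Example~\ref{ex2}, $T\sim6n^{5/6}$. The threshold $T/(bn)$ tends to zero and $\lambda_{j+1}/\lambda_j\to1$, so $\lambda_\star\sim T/(bn)$. Also $\rho_n\asymp n^{-2/3}+n^{-1/2}$ and $n^2\rho_n/R\asymp n^{-1/6}$.

In both cases $n^2/(mT)=O(1)$ for $m\ge n^{6/5}$.

\section{Proof for Theorem~\ref{thm:var}}\label{app:var}

\subsection{Proof for the variance formula}
We work on $\Omega$. Let $d_r$ and $\tilde d_r$ belong to the $r$th model. Since $\varsigma^2\le2\|v\|^2$, Lemma~\ref{lem:loo} gives
\[
\E_W\|d_r\|^2\le CD_1,\qquad \E_Wd_rd_r^\top\preceq C\rho_nD_1I .
\]
By Lemma~\ref{lem:edge}, $\|\tilde d_r-d_r\|^2=O_Q(D_1/m^2)$. By \eqref{eq:exact}, it therefore suffices to expand
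\[
\Big\|a_\infty+\frac1K\sum_rH^{-1/2}d_r\Big\|^2 .
\]
For $r\ne r'$, independence and the two bounds above give
\[
\E_W(a_\infty^\top H^{-1/2}d_r)^2\le C\rho_nD_1\|a_\infty\|^2,\qquad \E_W(d_r^\top H^{-1}d_{r'})^2\le C\rho_nD_1^2 .
\]
With Lemma~\ref{lem:kernel}, all cross terms are thus $O_Q(\sqrt{\rho_n}(D_0+D_1))$.

For the diagonal terms, put $A=H^{-1}-I/\kappa$. Then
\[
\E_W|d_r^\top Ad_r|\le\|A\|_*\|\Cov(d_r)\|+\|A\|\,\|\E_Wd_r\|^2=O_p(\sqrt{\rho_n})D_1 .
\]
Lemmas~\ref{lem:kernel} and~\ref{lem:loo} now give
\[
d_r^\top H^{-1}d_r=\frac n{m-n}\,v^\top(I-P/\kappa)v+O_Q(\sqrt{\rho_n}D_1).
\]
There are $K$ such terms, each with weight $K^{-2}$. Add $\|a_\infty\|^2=D_0+O_Q(\sqrt{\rho_n}D_0)$ and integrate over $v$. \qed

\subsection{Proof for Corollary~\ref{cor:fixed}}
Put $\mu_j=\lambda_j/T$. Since $\sum_j\mu_j=1$ and $\sum_j\mu_j^2=1/R$,
\begin{equation}\label{eq:head}
|\cC_1|\le bn=o(p),\qquad\sum_{j\in\cC_1}\mu_j\le\frac{bn}R=o(1),\qquad\text{and hence }\gamma\ge\tau(1-o(1)).
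\end{equation}

(i) The identity $S(I-P)=\kappa P/n$ gives $\Vl=\tr P^2/n\le n/R$. Also $\tr(SP)\le n/R\to0$.

(ii) The function $V_K$ is linear in $\Sigma+\Sigma_\delta$ and increasing in each $\alpha_j$. By the identity in (i), the $\alpha_j$ with $j\in\cC_1$ contribute at most $2\tau/n+\tau n/(K(m-n))$. As $\gamma\to\infty$, this is negligible, and so are the ID values of $\Vn$ and $\Vw/K$. Taking $\alpha_j=\tau\lambda_\star$ on $\cC_2$ contributes
\[
\frac\gamma p\sum_{j\in\cC_2}\Big\{\frac{n\mu_j}{(n\mu_j+\kappa)^2}+\frac1n+\frac{n(1-P_{jj}/\kappa)}{K(m-n)}\Big\}.
\]
Now use \eqref{eq:head}, $\tr P\le n=o(p)$, and $|(n\mu_j+\kappa)^{-2}-\kappa^{-2}|\le Cn\mu_j$.

(iii) Apply Theorem~\ref{thm:var} to the ensemble and to each member, and note that $\Vw/\Vn\le n^2/(m-n)$. \qed

\section{Proof for Theorem~\ref{thm:risk}}\label{app:risk}
We use the moment bounds \eqref{eq:m1}--\eqref{eq:m2} of Appendix~\ref{app:aux}. Put $e=(g-g_n)/\kappa$. We also write $e$ for the vector $(e(u_i))_{i\le n}$, and $g(U)$ for $(g(u_i))_{i\le n}$.

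\subsection{The population residual}
We first show that
\begin{equation}\label{eq:e}
\|e\|_{L^4}^2+\|g_n\|_\cH^2/n\le C\cE .
\end{equation}
Since $\kk$ is a sum of three kernels, each $F\in\cH$ can be written as $\theta\|u\|+\beta^\top u+F_2(u)$, where $|\theta|$ and the norm of $F_2$ in the space of $h$ are at most $\|F\|_\cH$. Cauchy--Schwarz in the fourth tensor power of that space gives
\[
\E F_2(u)^4=\big\langle F_2^{\otimes4},\E\,h(u,\cdot)^{\otimes4}\big\rangle\le\|F\|_\cH^4\big(\E h(u,u')^4\big)^{1/2}\le C\|F\|_\cH^4/R^2 .
\]
So $F$ is within $C\|F\|_\cH/\sqrt R$ of $\theta+\beta^\top u$ in $L^4$. The $L^4$ and $L^2$ norms of affine functions are equivalent by \eqref{eq:m1}. Hence $\|F\|_{L^4}\le C(\|F\|_{L^2}+\|F\|_\cH/\sqrt n)$.

For any $f\in\cH$, the optimality of $g_n$ bounds $\|e\|_{L^2}^2+\|g_n\|_\cH^2/n$ by $C(\|g-f\|_{L^4}^2+\|f\|_\cH^2/n)$. Applying the previous inequality to $F=f-g_n$ proves \eqref{eq:e}.

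\subsection{Proof for the kernel term}
The first-order condition for $g_n$ is $g_n(v)=n\E[e(u)\kk(u,v)]$. Thus $g_n(v)=\theta_0\|v\|+g_1(v)$, where
\[
\theta_0=\nu n\E[e(u)\|u\|],\qquad g_1(v)=n\E[e(u)\kk_1(u,v)].
\]
It follows that $g(U)=\theta_0s+H_1e+\Upsilon'-\Upsilon''$, where
\[
\Upsilon'_i=\kappa(1-s_i^2)e_i+\frac{g_1(u_i)}n,\qquad
\Upsilon''_i=\sum_{j\ne i}\Big\{\kk_1(u_i,u_j)e_j-\frac{g_1(u_i)}n\Big\}.
\]
Given $u_i$, the summands of $\Upsilon_i''$ are independent and centered. Since $\|\kk_1(u,u')\|_{L^4}^2\le C/R$, we obtain
\[
\E\|\Upsilon'\|^2\le Cn\cE/R,\qquad\E\|\Upsilon''\|^2\le Cn^2\cE/R .
\]
The equation $Ha_\infty=\kk_v$ reads $H_1a_\infty=\kk_{1,v}+\nu ts$. Therefore
\begin{align*}
g(U)^\top a_\infty-g_n(v)={}&t(\nu s^\top e-\theta_0)+\Upsilon'^\top a^0+(\Upsilon'-\Upsilon'')^\top(a_\infty-a^0)\\
&+\big\{e^\top\kk_{1,v}-g_1(v)-\Upsilon''^\top a^0\big\}.
\end{align*}
The variable $\nu s^\top e-\theta_0$ is a centered i.i.d.\ sum with variance at most $Cn\cE$. By Lemma~\ref{lem:kernel}, the squares of the first three terms are $O_Q\big((1+n^2\rho_n/R)\cE D_0\big)$.

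For the term in braces, put $\mathsf a(u)=u^\top q+\|v\|/n$. Then $a^0_i=\mathsf a(u_i)$ and $n\|\mathsf a\|_{L^4}^2\le CD_0$. Let $\tilde F$ be the function $\mathsf a(u)\kk_1(u,u')e(u')$, centered in each of its two arguments. The term in braces equals
\[
\sum_j\big\{e_j\Psi(u_j)-\E[e\Psi]\big\}-\sum_{i\ne j}\tilde F(u_i,u_j),
\]
where
\begin{align*}
\Psi(u')&=\kk_1(u',v)-(n-1)\E_u[\mathsf a(u)\kk_1(u,u')]\\
&=u'^\top(\kappa I+S)q+h(u',v)-(n-1)\E_u[\mathsf a(u)h(u,u')].
\end{align*}
By \eqref{eq:m1}--\eqref{eq:m2}, $n\|\Psi\|_{L^4}^2\le CD_0$. So the first sum has second moment at most $C\cE D_0$. In the second sum, terms with different unordered pairs are orthogonal. Its second moment is at most
\[
2n^2\|\mathsf a\|_{L^4}^2\|e\|_{L^4}^2\|\kk_1(u,u')\|_{L^4}^2\le C(n/R)\,\cE D_0 .
\]

\subsection{Proof for the finite-width term}
Put $\mathsf y=H^{-1/2}g(U)$. The norm $\|H^{-1/2}g_n(U)\|$ is the smallest $\cH$-norm of a function that interpolates $g_n(U)$. Hence, on $\Omega$,
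\[
\|\mathsf y\|^2\le2\|g_n\|_\cH^2+C\sum_ie_i^2=O_p(n\cE).
\]
Lemma~\ref{lem:loo} gives $\E_W(\mathsf y^\top d_r)^2\le C\|\mathsf y\|^2(1/n+\Lambda/m)D_1$. Whp it also gives $|\mathsf y^\top(\tilde d_r-d_r)|\le C\|\mathsf y\|\|d_r\|/m$. So
\[
(\mathsf y^\top\tilde d_r)^2=O_Q\big((1+n^2/(mT))\,\cE D_1\big).
\]
Since $\E_\epsilon\hat f=g(U)^\top a_\infty+K^{-1}\sum_r\mathsf y^\top\tilde d_r$, the first claim follows. If $\omega_n\cE=o(\sigma^2)$, the triangle inequality gives $\sqrt{\mathcal B_Q}=\sqrt{B(Q)}+o_p(\sigma\sqrt{V_K(Q)})$. With Theorem~\ref{thm:var}, this proves the second claim. \qed

\section{Proof for Theorem~\ref{thm:worst}}\label{app:worst}
Let $M=Km$, and number all the neurons $w_1,\dots,w_M$. Whp $\Omega$ holds and each model satisfies $G_r\succeq cmI$. Its feature Gram matrix $H^{1/2}G_rH^{1/2}$ is then also at least $cmI$, with a smaller $c$.

\subsection{Proof for the upper bound}
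For every $\Delta\in\Xi$,
\[
\E vv^\top\preceq\bar S:=(1+\tau)S+(\gamma/p)I,\qquad\text{and }\tr\bar S\le C\gamma\text{ by \eqref{eq:head}}.
\]

\paragraph{The case $M\le p$.}
The bound on the Gram matrices and convexity give $\|\bar a(v)\|^2\le(C/M)\sum_j(w_j^\top v)^2$. Thus $\cV_\ood\le(C\sigma^2/M)\sum_jw_j^\top\bar Sw_j$. The right side has mean at most $C\sigma^2\gamma$, and Markov's inequality applies.

\paragraph{The case $M>p$.}
By Lemma~\ref{lem:kernel} and \eqref{eq:h}, whp $\|a_\infty\|\le2\|v\|/\sqrt n+6\|Uv\|$ for all $v$. Hence
\[
\sup_\Delta\E_v\|a_\infty\|^2\le C\gamma/n+C\tr(U\bar SU^\top),\qquad
\E\tr(U\bar SU^\top)=\frac{(1+\tau)n}R+\frac{\gamma n}p .
\]
By homogeneity in $v$, it remains to prove that, with probability at least $1-\eta/2-o(1)$,
\begin{equation}\label{eq:unif}
\sup_{\|v\|\le1}\Big\|\frac1K\sum_r\tilde d_r(v)\Big\|\le C_\eta\sqrt{p/M}.
\end{equation}

Fix $X\in\Omega$. For a set of $N\in\{m,M\}$ neurons, we claim that
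\begin{equation}\label{eq:emp}
\E\sup_{\|v\|\le1}\Big\|\sum_{j\le N}\xi_jr_v(w_j)\Big\|\le C\sqrt{p(N+p)} .
\end{equation}
Let $G^{(N)}=\sum_{j\le N}\xi_j\xi_j^\top$ and $c_v=\E\xi\psi(w^\top v)$, so that $\|c_v\|^2\le2\|v\|^2$. The sum in \eqref{eq:emp} equals
\[
\sum_j\{\xi_j\psi(w_j^\top v)-c_v\}-(G^{(N)}-NI)c_v .
\]
Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:frob}
\E\|G^{(N)}-NI\|_F^2\le N\E\|\xi\|^4\le CNn^2,
\end{equation}
which handles the second part. For the first, let $\mathcal N$ be a $1/2$-net of the unit sphere of $\rR^n$ with at most $5^n$ points. By symmetrization with standard Gaussians $\gs_j$, its expected supremum is at most $C\E\max_{y\in\mathcal N}F_y$, where
\[
F_y=\sup_{\|v\|\le1}\sum_j\gs_j(y^\top\xi_j)\psi(w_j^\top v).
\]
Condition on the neurons, and let $\mathsf W$ be their $N\times p$ matrix. Since $\psi$ is $2$-Lipschitz, the Sudakov--Fernique inequality gives
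\[
\E_\gs F_y\le2\E_\gs\Big\|\sum_j\gs_j(y^\top\xi_j)w_j\Big\|\le2\max_j\|w_j\|\,\|G^{(N)}\|^{1/2}.
\]
As a function of $\gs$, $F_y$ is Lipschitz with constant $2\max_j\|\xi_j\|\,\|\mathsf W\|$. By Gaussian concentration,
\[
\E_\gs\max_yF_y\le2\max_j\|w_j\|\,\|G^{(N)}\|^{1/2}+C\sqrt n\,\max_j\|\xi_j\|\,\|\mathsf W\| .
\]
We have $\ln N\le2n$. Gaussian concentration therefore also gives $\E\max_j\|w_j\|^2\le Cp$ and $\E\max_j\|\xi_j\|^2\le C(n+\Lambda\ln N)\le Cn^2$. Both $\E\|G^{(N)}\|$ and $\E\|\mathsf W\|^2$ are at most $C(N+p)$. Cauchy--Schwarz and $n^3\le p$ prove \eqref{eq:emp}.

Let $Z_r(v)$ be the sum in \eqref{eq:emp} over the $r$th model. Then
\[
\frac1K\sum_r\tilde d_r=\frac1M\sum_rZ_r+\frac1M\sum_r(mG_r^{-1}-I)Z_r .
\]
The first term obeys \eqref{eq:unif}, by \eqref{eq:emp} with $N=M$. As $m>n^3/K$, \eqref{eq:frob} gives $\|mG_r^{-1}-I\|=o_p(1)$. By \eqref{eq:emp} with $N=m$, the second term is uniformly $o_p(\sqrt{p/M})$. This proves the upper bound.

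\subsection{Proof for the lower bound}
Theorem~\ref{thm:var} with $\Delta=\mathcal N(0,\tau\lambda_\star\Pi)$ gives $\cV_\ood\ge\sigma^2\gamma/(2n)$ whp. We may therefore assume that $M\le np$, and must show that $\cV_\ood\ge c\sigma^2\gamma\min\{1,p/M\}$.

\paragraph{Step 1: The output weights.}
Write the first coordinate of $\bar a(v)$ as $f(v)=\sum_{j\le M}\theta_j\psi(w_j^\top v)$. The vector $\theta$ depends on the neurons only through $(Uw_j)_j$. The bound on the Gram matrices gives $\|\theta\|^2\le C/M$. Interpolation and H\"older's inequality give
\[
1=f(u_1)\le\|\theta\|_1^{1/2}\|\theta\|^{1/2}\Big(\sum_j\psi(w_j^\top u_1)^4\Big)^{1/4}.
\]
Whp the last sum is at most $CM$, by the law of large numbers. So $\|\theta\|_1\ge c$ whp.

\paragraph{Step 2: A well-spread family of test points.}
Let $J=\lceil p/3\rceil$. The space $\ker U\cap\operatorname{range}\Pi$ has dimension at least $p-n-bn\ge2J$. Choose, as a function of $X$, matrices $E',E''\in\rR^{p\times J}$ whose $2J$ columns are orthonormal vectors of this space. Let $W'$ and $W''$ be the $M\times J$ matrices with rows $w_j^\top E'$ and $w_j^\top E''$. Given $(X,\theta)$, they are independent standard Gaussian matrices. With $\sgn0=1$, define
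\[
\mathsf S_{jl}=\sgn(\theta_j)\sgn(W'_{jl}),\qquad Z=\frac{W''^\top\mathsf S}{\sqrt{J(J+M)}},\qquad v_l^\pm=E'_{\cdot l}\pm E''Z_{\cdot l}\quad(l\le J).
\]
The matrix $\mathsf S$ has i.i.d.\ symmetric signs and is independent of $W''$. Whp $\|\mathsf S\|\le C\sqrt{J+M}$. Its range has dimension at most $J$, so whp the restriction of $W''^\top$ to that range has norm at most $C\sqrt J$. Hence $\|Z\|\le C$.

Let $Q_0$ be the uniform law on the $4J$ points $\pm v_l^+,\pm v_l^-$. It is centered, and whp
\begin{equation}\label{eq:spread}
\E_{Q_0}vv^\top=\frac1J\big(E'E'^\top+E''ZZ^\top E''^\top\big)\preceq\frac Cp\,\Pi .
\end{equation}

\paragraph{Step 3: The function $f$ is large on this family.}
Since $\psi(t)+\psi(-t)=2|t|$,
\[
Y_l:=\tfrac12\big\{f(v_l^+)+f(-v_l^+)-f(v_l^-)-f(-v_l^-)\big\}=\sum_j\theta_j\big(|w_j^\top v_l^+|-|w_j^\top v_l^-|\big).
\]
Here $w_j^\top v_l^\pm=W'_{jl}\pm(\beta_j\mathsf S_{jl}+N_{jl})$, with
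\[
\beta_j=\frac{\|W''_{j\cdot}\|^2}{\sqrt{J(J+M)}},\qquad
N_{jl}=\frac{\sum_{i\ne j}\langle W''_{j\cdot},W''_{i\cdot}\rangle\,\mathsf S_{il}}{\sqrt{J(J+M)}} .
\]
Put $\beta=\sqrt{J/(J+M)}$. As $\ln M=o(J)$, whp all $\|W''_{j\cdot}\|^2$ lie in $[J/2,2J]$ and $\|W''\|^2\le C(J+M)$. Condition on $(X,\theta)$ and on such a $W''$. Then $\beta/2\le\beta_j\le2$. Each $N_{jl}$ is symmetric, independent of $W'_{jl}$, and has variance at most a constant $C_1^2$.

Let $\chi_j(t)=\E|t+N_{jl}|$, and let $\gs$ be a standard Gaussian. Multiplying by $\sgn W'_{jl}$ inside the absolute values gives
\[
\E Y_l=\sum_j|\theta_j|\;\E\big[\chi_j(|\gs|+\beta_j)-\chi_j(|\gs|-\beta_j)\big].
\]
The bracket is nonnegative, because $\chi_j$ is even and convex. For almost every $t\ge2C_1$, we have $\chi_j'(t)=\mathbb P(|N_{jl}|<t)\ge3/4$. So the bracket is at least $3\beta_j/2$ when $|\gs|\ge2C_1+2$. It follows that $\E Y_l\ge c\beta\|\theta\|_1$.

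The $Y_l$ depend on different columns of $W'$, so they are conditionally independent. The inequality $\big||x+x'|-|x-x'|\big|\le2|x|$ gives $|Y_l|\le2\sum_j|\theta_j||W'_{jl}|$, and hence $\E Y_l^2\le4\|\theta\|_1^2$. Since $J\beta^2\ge cp/n\to\infty$, Chebyshev's inequality and Step 1 give $J^{-1}\sum_lY_l\ge c\beta$ whp. Therefore
\begin{equation}\label{eq:large}
\E_{Q_0}f(v)^2\ge\Big(\frac1{2J}\sum_lY_l\Big)^2\ge c\min\{1,p/M\}.
\end{equation}

\paragraph{Step 4: An admissible shift.}
Let $\delta_0=c_1\sqrt{\tau p\lambda_\star}\,v$ with $v\sim Q_0$. By \eqref{eq:spread}, its covariance $\Sigma_0$ satisfies $\Sigma_0\preceq\tau\lambda_\star\Pi$ if the constant $c_1$ is small. For $L>1$, let $\delta=L\delta_0$ with probability $L^{-2}$. Otherwise, let $\delta$ be a centered Gaussian with covariance $(\tau\lambda_\star\Pi-\Sigma_0)/(1-L^{-2})$. This law is centered and has covariance $\tau\lambda_\star\Pi$, so it belongs to $\Xi$.

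The function $f$ is positively homogeneous and Lipschitz. Hence
\[
\cV_\ood\ge\frac{\sigma^2}{L^2}\,\E f\Big(\frac{x+L\delta_0}{\sqrt T}\Big)^2=\sigma^2\,\E f\Big(\frac{x/L+\delta_0}{\sqrt T}\Big)^2\xrightarrow[L\to\infty]{}c_1^2\sigma^2\gamma\,\E_{Q_0}f(v)^2 .
\]
Together with \eqref{eq:large}, this completes the proof. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Moment bounds}
Let $u,u'$ be independent rescaled inputs. For each fixed $k\ge2$ and every $\beta\in\rR^p$,
\begin{equation}\label{eq:m1}
\|u^\top\beta\|_{L^k}^2\le C\beta^\top S\beta,\qquad
\big\|\,\|u\|-1\big\|_{L^k}\le\big\|\,\|u\|^2-1\big\|_{L^k}\le\frac C{\sqrt R},\qquad
\|u^\top u'\|_{L^k}\le\frac C{\sqrt R}.
\end{equation}
Indeed, $u^\top\beta$, $\|u\|^2-1$ and $u^\top u'$ are sums of independent centered terms over the coordinates, so Lemma~\ref{lem:std}(b) applies.

The Hermite expansion of $|t|$ shows that $h(u,v)/(\|u\|\|v\|)$ is a power series in the squared cosine of the angle between $u$ and $v$. It has no constant term, and its coefficients are nonnegative with sum $1-\nu$. Hence, for nonzero $u$ and $v$,
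\begin{equation}\label{eq:h}
0\le h(u,v)\le\frac{(u^\top v)^2}{\|u\|\|v\|}\le|u^\top v| .
\end{equation}
Writing $h=\|u\|h+(1-\|u\|)h$, and similarly with $\|u\|\|u'\|$, we get
\[
h(u,v)\le\frac{(u^\top v)^2}{\|v\|}+\big|1-\|u\|\big|\,|u^\top v|,\qquad
h(u,u')\le(u^\top u')^2+\big|1-\|u\|\|u'\|\big|\,|u^\top u'| .
\]
These bounds imply
\begin{equation}\label{eq:m2}
\|h(u,u')\|_{L^k}\le C/R,\qquad n\|h(u,v)\|_{L^k}^2\le Cn\,v^\top(S^2+S/R)v\le C\rho_n\ell .
\end{equation}
For the last step, note that $\ell=v^\top nS(nS+\kappa I)^{-2}v$. Each eigenvalue $\mu\le1/T$ of $S$ satisfies $(\mu+1/R)(n\mu+\kappa)^2\le C(n^2/T^3+1/T)\le C\rho_n$.

\subsection{Proof for Lemma~\ref{lem:data}}
Let $\Gamma_0$ be $\Gamma$ with its diagonal set to zero, and write
\begin{equation}\label{eq:H1}
H_1=\kappa I+\Gamma_0+\mathsf N .
\end{equation}
The matrix $\mathsf N$ has diagonal entries $\kappa(s_i^2-1)$ and off-diagonal entries $h(u_i,u_j)$. By \eqref{eq:m1}--\eqref{eq:m2}, each of
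\[
\mathsf N,\qquad H_1-\Gamma-(1-\nu)I,\qquad\Gamma\circ\Gamma-I
\]
has expected squared Frobenius norm at most $C(n/R+n^2/R^2)\le C\rho_n$. Since $\Gamma\succeq0$ and $1-\nu>1/3$, whp $H_1\succeq I/3$ and $\|\Gamma\circ\Gamma\|\le2$.

Lemma~\ref{lem:bllt} gives $\Gamma\preceq C\Lambda I$ whp. Apply it again to the coordinates with $\mu_j\le1/(4C_0^2n)$, whose total mass is at least $1-4C_0^2n/R$. This gives $\Gamma\succeq I/(2C_0)$ whp.

Finally, $\E\|\Gamma_0\|_F^2\le n^2/R$. Hence
\[
\|H_1^{-1}-I/\kappa\|_*\le C\sqrt n\,\|\Gamma_0+\mathsf N\|_F=O_p(n\sqrt{\rho_n}).
\]
The matrix $H_1^{-1}-H^{-1}$ has rank one and norm at most $3$. \qed

\subsection{Proof for Lemma~\ref{lem:kernel}}
\paragraph{The system for $\kk_1$.}
Put $a_1=H_1^{-1}\kk_{1,v}$ and $\Upsilon=\kk_{1,v}-H_1Uq$. By \eqref{eq:H1} and $v-\kappa q=nSq$,
\[
\Upsilon=h_v-\mathsf NUq+USq-\{\Gamma_0Uq-(n-1)USq\}.
\]
The $i$th entry of the term in braces is $\sum_{j\ne i}\{(u_i^\top u_j)(u_j^\top q)-u_i^\top Sq\}$. Given $u_i$, its summands are independent and centered, so its second moment is at most $C\ell/R$. Also $\E\|Uq\|^2=\ell$, $\E\|USq\|^2\le\ell/T^2$ and $\E\|h_v\|^2\le C\rho_n\ell$. Thus
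\begin{equation}\label{eq:a1}
\|\Upsilon\|^2=O_Q(\rho_n\ell),\qquad\|a_1-Uq\|^2=O_Q(\rho_n\ell).
\end{equation}
Write $s^\top a_1=\one^\top Uq+(s-\one)^\top Uq+s^\top(a_1-Uq)$. Since $\E(\one^\top Uq)^2=\ell$ and $\E\|s-\one\|^2\le Cn/R$, we get
\begin{equation}\label{eq:sa1}
(s^\top a_1)^2=O_Q(n\rho_n\ell).
\end{equation}

\paragraph{The rank-one part.}
We have $\E\|\Gamma_0\one\|^2\le n^2/R$, so $\|H_1\one-\kappa s\|^2=O_p(n\rho_n)$. Hence $\|H_1^{-1}s-\one/\kappa\|^2=O_p(n\rho_n)$. It follows that
\[
L_0:=1+\nu s^\top H_1^{-1}s=\frac{\nu n}\kappa\big(1+O_p(\sqrt{\rho_n})\big).
\]
By the Sherman--Morrison formula, $H^{-1}s=H_1^{-1}s/L_0$. Therefore $\|\nu H^{-1}s-\one/n\|^2=O_p(\rho_n/n)$, which gives the first claim.

Solving $H_1a_\infty=\kk_{1,v}+\nu ts$ yields
\[
t=\frac{\|v\|-s^\top a_1}{L_0},\qquad a_\infty=a_1+\nu tH_1^{-1}s=a_1+(\|v\|-s^\top a_1)\,\nu H^{-1}s .
\]
With \eqref{eq:a1} and \eqref{eq:sa1}, this proves the bounds on $t$ and $a_\infty-a^0$. The quantity $\|a^0\|^2$ is an i.i.d.\ sum with mean $D_0$ and standard deviation at most $CD_0/\sqrt n$. The estimate of $\|a_\infty\|^2$ follows.

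\paragraph{The residual variance.}
Substituting the formula for $a_\infty$ gives
\[
\varsigma^2=\kappa\|v\|^2-\kk_{1,v}^\top a_1+\nu L_0t^2 .
\]
The last term is $O_Q(\rho_n\|v\|^2)$, by \eqref{eq:sa1} and $\ell\le\|v\|^2$. Moreover,
\[
\kk_{1,v}^\top a_1=v^\top U^\top Uq+h_v^\top Uq+\Upsilon^\top a_1=v^\top U^\top Uq+O_Q(\sqrt{\rho_n}\,\ell).
\]
The i.i.d.\ sum $v^\top U^\top Uq$ has mean $nv^\top Sq=v^\top Pv$. Its variance is at most $C(v^\top Sv)\ell\le C\|v\|^4/T$. \qed

\subsection{Proof for Lemma~\ref{lem:mom}}
For the first bound, we must show that $\|y^\top\psi(Uw)\|_{L^k}^2\le Cy^\top Hy$. Write
\[
y^\top\psi(Uw)=y^\top Uw+\sqrt\nu\,y^\top s+F,\qquad F=\sum_iy_i\big(|u_i^\top w|-\E|u_i^\top w|\big).
\]
The first term is Gaussian, and $y^\top\Gamma y+\nu(y^\top s)^2\le y^\top Hy$. As $H\succeq I/3$, it suffices to prove $\|F\|_{L^k}\le C\|y\|$.

Represent $Uw$ as $\sqrt c\,\gs'+B\gs''$, where $\gs',\gs''$ are independent standard Gaussian vectors and $BB^\top=\Gamma-cI$. Given $\gs''$, the function $F$ is $\sqrt c\,\|y\|$-Lipschitz in $\gs'$. So $\|F-\bar F\|_{L^k}\le C\|y\|$, where
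\[
\bar F=\E[F\mid\gs'']=\sum_iy_i\chi\big((B\gs'')_i\big)-\text{const},\qquad\chi(t)=\E|t+\sqrt c\,\gs'_1| .
\]
The function $\chi$ is even and $0\le\chi''\le C$. Hence $\E\nabla\bar F=0$ and
\[
\|\nabla^2\bar F\|_F^2\le C\sum_{i,j}|y_iy_j|(BB^\top)_{ij}^2\le C\|\Gamma\circ\Gamma\|\,\|y\|^2\le C\|y\|^2 .
\]
We now use Lemma~\ref{lem:std}(a) three times. On the coordinates of $\nabla\bar F$, it gives $\E\|\nabla\bar F\|^2\le C\|y\|^2$. On the Lipschitz function $\|\nabla\bar F\|$, it then gives $\|\nabla\bar F\|_{L^k}\le C\|y\|$. On the centered function $\bar F$, it gives $\|\bar F\|_{L^k}\le C\|y\|$.

The second bound follows from $r_v=\psi(w^\top v)-(H^{-1/2}\kk_v)^\top\xi$ and $\|H^{-1/2}\kk_v\|^2\le\kk(v,v)=2\|v\|^2$. The Lipschitz constant of $\xi$ is at most $2\sqrt3\,\|U\|\le C\sqrt\Lambda$. Lemma~\ref{lem:std}(a) then gives $\Var(\xi^\top A\xi)\le C\Lambda\E\|A\xi\|^2=C\Lambda\|A\|_F^2$. \qed

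\subsection{Proof for Lemma~\ref{lem:edge}}
This is the barrier argument of \citet{batson2012} and \citet{sv2013}, with backward moves as in \citet{chafai2018}. We include it to obtain the exponential probability.

We have $N\ge(1+c_*/2)n$. Choose constants $B$ large and $\eta$ small so that
\[
\frac{1-5\eta}{2+B}>\frac1{B(1+c_*/2)},
\]
and put $L=n^{2/5}$. Add the matrices $\xi_j\xi_j^\top$ one at a time, and call the current sum $\mathsf G$. We maintain a number $l<\lambda_{\min}(\mathsf G)$ for which the potential $\tr(\mathsf G-lI)^{-1}$ never increases. Initially $\mathsf G=0$ and $l=-n/B$, so the potential is $B$.

Before each addition, decrease $l$ if necessary until $\lambda_{\min}(\mathsf G)-l\ge L$. During such a move, the potential falls at rate at least $L^{-2}$. The potential stays positive, so all these moves have total length at most $BL^2=o(n)$.

Now put $A=(\mathsf G-lI)^{-1}$, let $\xi$ be the next vector, and set $Y=\xi^\top A^2\xi/\tr A^2$. Condition on the past. We have $\E Y=1$, and Lemma~\ref{lem:mom} gives $\E Y^2\le C$ and
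\[
\mathbb P(\xi^\top A\xi>B+1)\le C\Lambda\|A\|_F^2\le C\Lambda B/L=o(1).
\]
For a large constant $C_1$, the step
\[
\mathsf t=\frac{(1-\eta)^2}{2+B}\min\{Y,C_1\}\,1\{\xi^\top A\xi\le B+1\}
\]
therefore lies in $[0,C_1]$ and has conditional mean at least $(1-4\eta)/(2+B)$.

Add $\xi\xi^\top$ and increase $l$ by $\mathsf t$. Since $\mathsf t\le\eta L$, the matrix $A'=(\mathsf G-(l+\mathsf t)I)^{-1}$ satisfies $A\preceq A'\preceq A/(1-\eta)$, and it commutes with $A$. Hence
\[
\tr A'-\tr A\le\frac{\mathsf t\,\tr A^2}{1-\eta}\le\frac{(1-\eta)\,\xi^\top A^2\xi}{1+\xi^\top A\xi}\le\frac{\xi^\top A'^2\xi}{1+\xi^\top A'\xi}.
\]
By the Sherman--Morrison formula, the potential has not increased.

By Azuma's inequality, with probability at least $1-e^{-cm}$, the final value of $l$ is at least $N(1-5\eta)/(2+B)-n/B-BL^2\ge cm$. \qed

\subsection{Proof for Lemma~\ref{lem:loo}}
We use leave-one-out identities, in the manner of \citet{elkaroui2013}. The first claim follows from $\tilde d=d+G^{-1}d$. By homogeneity, assume $\|v\|=1$. Put $r_j=r_v(w_j)$, $A=(G+I)^{-1}$ and $\varkappa=\sqrt{n\Lambda}/m$. Let $A_j$ and $d^{(j)}$ be $A$ and $d$ computed without neuron $j$, and set
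\[
\zeta_j=\xi_j^\top A_j\xi_j,\qquad\tilde r_j=r_j-\xi_j^\top d^{(j)} .
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
A\xi_j=\frac{A_j\xi_j}{1+\zeta_j},\qquad d-d^{(j)}=\frac{A_j\xi_j\tilde r_j}{1+\zeta_j},\qquad r_j-\xi_j^\top d=\frac{\tilde r_j}{1+\zeta_j}.
\end{equation}

\paragraph{Moments.}
The norms of $A$ and $A_j$ never exceed one. By Lemma~\ref{lem:edge}, their $L^k$ norms are thus at most $C/m$. The vectors $\xi_jr_j$ are centered, so Lemmas~\ref{lem:mom} and~\ref{lem:std}(b) give $\|\sum_j\xi_jr_j\|_{L^k}\le C\sqrt{mn}$. By H\"older's inequality, and by conditioning on the other neurons,
\[
\|d\|_{L^k}+\|d^{(j)}\|_{L^k}\le C\sqrt{n/m},\qquad\|\tilde r_j\|_{L^k}\le C,\qquad\|y^\top A_j\xi_j\|_{L^k}\le C\|y\|/m .
\]

\paragraph{The quadratic forms.}
We have $|\tr A-\tr A_j|\le\|A_j\xi_j\|^2$, whose $L^2$ norm is at most $Cn/m^2$. By Efron--Stein, $\Var(\tr A)\le Cn^2/m^3\le C\varkappa^2$. Lemma~\ref{lem:mom} gives $\|\zeta_j-\tr A_j\|_{L^2}\le C\varkappa$. So $\zeta_j$ is within $C\varkappa$ in $L^2$ of the number $\E\tr A$, which lies in $[0,C]$.

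By \eqref{eq:loo}, $\sum_j\zeta_j/(1+\zeta_j)=\tr(GA)=n-\tr A$. Take expectations and invert $x\mapsto x/(1+x)$ on a bounded interval. This yields
\begin{equation}\label{eq:zeta}
\|\zeta_j-\zeta_*\|_{L^2}\le C\varkappa,\qquad\zeta_*=\frac n{m-n}.
\end{equation}

\paragraph{Mean and covariance.}
Let $\|y\|=1$. Efron--Stein and \eqref{eq:loo} give $\Var(y^\top d)\le m\E(y^\top A_1\xi_1\tilde r_1)^2\le C/m$. Since $\E A_1\xi_1r_1=0$,
\[
y^\top\E d=m\,\E\Big[y^\top A_1\xi_1r_1\Big(\frac1{1+\zeta_1}-\frac1{1+\zeta_*}\Big)\Big].
\]
By \eqref{eq:zeta}, this is at most $C\varkappa$ in absolute value. As $D_1=n/m$, these are the stated bounds on $\Cov(d)$ and $\E d$.

\paragraph{The squared norm.}
The normal equation $\sum_j\xi_j(r_j-\xi_j^\top d)=d$ implies
\[
\sum_j(r_j-\xi_j^\top d)^2=\sum_jr_j(r_j-\xi_j^\top d)-\|d\|^2 .
\]
Independence of $d^{(1)}$ and $w_1$ gives $\E\tilde r_1^2=\varsigma^2+\E\|d^{(1)}\|^2$ and $\E r_1\tilde r_1=\varsigma^2$. Take expectations in the display, divide by $m$, and use \eqref{eq:loo} and \eqref{eq:zeta}. We obtain
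\[
\frac{\varsigma^2+\E\|d^{(1)}\|^2}{(1+\zeta_*)^2}=\frac{\varsigma^2}{1+\zeta_*}+O(\varkappa),\qquad\text{that is,}\qquad\E\|d^{(1)}\|^2=\zeta_*\varsigma^2+O(\varkappa).
\]
Finally, by \eqref{eq:loo},
\[
\big|\|d\|^2-\|d^{(j)}\|^2\big|\le2\,|d^{(j)\top}A_j\xi_j|\,|\tilde r_j|+\|A_j\xi_j\|^2\tilde r_j^2 .
\]
By Lemma~\ref{lem:mom}, applied conditionally on the other neurons, the right side has $L^2$ norm at most $C\sqrt n/m^{3/2}$. Hence $\E\|d\|^2=\zeta_*\varsigma^2+O(\varkappa)$, and Efron--Stein gives $\Var\|d\|^2\le Cn/m^2\le C\varkappa^2$. Since $\varkappa=\sqrt{\Lambda/n}\,D_1$, the proof is complete. \qed

\section{Technical Lemmas from Prior Works}

\begin{lemma}[\citealp{bartlett2020}, Lemmas 9 and 10]\label{lem:bllt}
Let $z_j\in\rR^n$ be independent vectors with independent, centered, unit-variance, $\sigma_x$-subgaussian coordinates, and let $\mu_j\ge0$ be summable. There is a constant $C_0=C_0(\sigma_x)$ such that, with probability at least $1-2e^{-n/C_0}$, all eigenvalues of $\sum_j\mu_jz_jz_j^\top$ lie between
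\[
C_0^{-1}\sum_j\mu_j-C_0n\max_j\mu_j\qquad\text{and}\qquad C_0\Big(\sum_j\mu_j+n\max_j\mu_j\Big).
\]
\end{lemma}

\begin{lemma}[\citealp{pisier1986,blm2013,vershynin2018}]\label{lem:std}
Let $k\ge2$ be fixed.
\begin{enumerate}
\item[(a)] A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\E F\|_{L^k}\le C\|\nabla F\|_{L^k}$. If $F$ is $L$-Lipschitz, then $\mathbb P(F-\E F>x)\le e^{-x^2/(2L^2)}$ for $x>0$.
\item[(b)] Independent centered Euclidean vectors satisfy $\|\sum_jY_j\|_{L^k}^2\le C\sum_j\|Y_j\|_{L^k}^2$.
\item[(c)] (Efron--Stein.) If $F$ is a function of independent variables and $F_j$ does not depend on the $j$th one, then $\Var F\le\sum_j\E(F-F_j)^2$.
\item[(d)] (Sudakov--Fernique.) If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, then so is its expected supremum.
\item[(e)] An $N\times J$ matrix of i.i.d.\ standard Gaussians or symmetric signs has norm at most $C(\sqrt N+\sqrt J+x)$ with probability at least $1-2e^{-x^2}$, for $x>0$.
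\end{enumerate}
\end{lemma}

\end{document}
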